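# Gradient Alignment in Stackelberg Mean Field Games: A Global Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the leader's objective in Stackelberg mean field games (SMFGs) that satisfy *gradient alignment*. Zeng et al. (2025) introduced this condition to prove that their actor-critic algorithm AC-SMFG reaches a stationary point, and went no further because the objective lacks gradient domination in general. We show that, for almost every leader reward, alignment itself restores gradient domination. The optimal policy is then unique and deterministic, there is no other local maximum, and the leader gains nothing by anticipating the mean field. The improvement graphs of these games are exactly the acyclic unique sink orientations of products of simplices. As a consequence, the last iterate of AC-SMFG, with two small corrections, converges to the global Stackelberg optimum under Markovian sampling, and we identify the leading constant of its error. With step sizes of order $k^{-1/2}$, its expected squared gradient norm is $O(1/k)$. The previous bound was $\widetilde O(k^{-1/2})$ for the best iterate.

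## 1 Introduction

In an SMFG, a leader commits to a policy and an infinite population of followers settles into an equilibrium in response. The model describes, for example, a regulator facing many small firms. The leader's policy affects its reward both directly and through the population, and the second effect is hard to estimate from samples.

Zeng et al. (2025) proposed to ignore the second effect. Their algorithm follows the partial gradient computed with the mean field frozen, and their gradient alignment condition asks that this direction be comparable in angle and length to the full gradient. They prove that the gradient norm becomes small. This says little about the leader's reward, because a softmax gradient is small near every deterministic policy, including the worst one. Their Remark 1 names the obstacle: composing the return with the equilibrium map destroys gradient domination.

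We ask **what the leader's objective can look like in a game that satisfies gradient alignment**. Although the condition compares two vectors at one policy at a time, it turns out to determine the global shape of the objective.

### 1.1 Main Contributions

Our main result is that, outside a closed null set of leader rewards, an aligned game has exactly one local maximum on every face of the policy space (Theorem 1). Alignment forces the two gradients to vanish together. Generically they cannot do so at a randomized policy, while two local maxima on a face would force such a zero. We turn this into a gradient domination inequality with an explicit constant (Theorem 2).

We then show that this description is complete. Every acyclic unique sink orientation arises from an aligned game that stays aligned under small changes of the reward (Theorem 3). The null set cannot be removed, since it contains aligned games with spurious local maxima.

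Finally, we use the landscape to prove global last-iterate convergence of AC-SMFG and find its exact rate (Theorem 4). The proof treats Markovian samples directly and does not assume that the follower's iterates stay away from the boundary.

### 1.2 Related Literature

(i) *SMFGs and bi-level reinforcement learning.* Cui et al. (2024) prove asymptotic convergence in major-minor games under decoupling assumptions, which Zeng et al. (2025) relax to alignment. Later bi-level methods (Zeng et al., 2026; Gaur et al., 2026) do not need alignment, but guarantee only upper-level stationarity. We know of no earlier global guarantee under alignment.

(ii) *Stable versus optimal decisions.* Performative prediction distinguishes decisions that are optimal for the distribution they induce from decisions that are optimal overall (Perdomo et al., 2020). The two can be far apart (Miller et al., 2021), and Dong et al. (2023) study a related alignment condition. Our use of Sard's theorem follows the idea of Dubey (1986) that interior equilibria of smooth games are generically inefficient. Leonardos and Melolidakis (2016) and Bulinski et al. (2026) separate pure from mixed commitments in generic bimatrix games. Unique sink orientations are studied by Szabó and Welzl (2001) on cubes and by Gärtner et al. (2008) on grids.

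(iii) *Softmax policy gradient.* Theorem 2 extends the inequality of Mei et al. (2020) beyond Markov decision processes (MDPs). Theorem 4 borrows the coupled Lyapunov function of Zeng et al. (2025), the splitting of actions by the sign of their advantage (Agarwal et al., 2021), the comparison of cumulative drift with noise (Mei et al., 2024), and a logit bound of Lattimore (2026), which we extend to all moments. It also uses standard stochastic approximation arguments (Benveniste et al., 1990; Benaïm, 1999).

## 2 Stackelberg Mean Field Game: Formulation

We use the finite model of Zeng et al. (2025), keeping the leader's state explicit. The leader has states $x\in\mathcal X$ and actions $b\in\mathcal B$, with $n=|\mathcal X|$ and $m=|\mathcal B|\ge2$. A follower observes $s=(x,s_f)\in\mathcal S=\mathcal X\times\mathcal S_f$ and takes actions $a\in\mathcal A$. Given a mean field $\mu\in\Delta_{\mathcal S}$, the kernel is $\mathcal P^\mu(s'|s,a,b)$, and its $\mathcal X$-marginal has the form $\mathcal P_l^\mu(x'|x,b)$. The rewards are $r_f(s,a,b,\mu)$ and $r_l(x,b,\mu)$, the initial distribution is $\rho$, and the discount factor is $\gamma\in(0,1)$.

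**Followers' Interaction.** Policies $\pi\in\Delta_{\mathcal A}^{\mathcal S}$ and $\phi\in\Pi=\Delta_{\mathcal B}^{\mathcal X}$ induce a transition matrix $P^{\pi,\phi,\mu}$ with stationary distribution $\nu^{\pi,\phi,\mu}$. Let $E(\pi,s)$ be the entropy of $\pi(\cdot|s)$ and let $\tau>0$. The follower maximizes
$$J_f(\pi,\phi,\mu)=\mathbb E\sum_{k\ge0}\gamma^k\big(r_f(s_k,a_k,b_k,\mu)+\tau E(\pi,s_k)\big).$$
The maximizer is $\pi^\star(\phi,\mu)$. The equilibrium mean field $\mu^\star(\phi)$ is the fixed point of $\mu\mapsto\nu^{\pi^\star(\phi,\mu),\phi,\mu}$.

**Leader's Interaction and Game Objective.** With $\mu$ frozen, the leader faces an MDP on $\mathcal X$. We write $J_l(\phi,\mu)$, $Q^{\phi,\mu}$, $A^{\phi,\mu}$ and $d^{\phi,\mu}$ for its return, action values, advantages and normalized discounted occupancy. We omit the superscript $\mu$ when $\mu=\mu^\star(\phi)$. The objective is
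$$\Phi(\phi)=J_l(\phi,\mu^\star(\phi)),\qquad \Phi^\star=\max_\Pi\Phi .$$
A policy $\phi$ is *stable* if it maximizes $J_l(\cdot,\mu^\star(\phi))$. Stable policies are the equilibria in which the leader, like the followers, takes the mean field as given.

Let $\partial_{x,b}$ denote the derivative along the direction $e_b-\phi(\cdot|x)$ in row $x$ of $\phi$. Define
$$\Gamma(\phi;x,b)=\partial_{x,b}\Phi(\phi),\qquad \Lambda(\phi;x,b)=\partial_{x,b}J_l(\phi,\mu)\big|_{\mu=\mu^\star(\phi)}=\frac{d^\phi(x)A^\phi(x,b)}{1-\gamma},$$
$$G(\phi)(x,b)=\phi(b|x)\Gamma(\phi;x,b),\qquad g(\phi)(x,b)=\phi(b|x)\Lambda(\phi;x,b).$$
For a softmax policy $\phi_\omega$, the full gradient $\nabla_\omega\Phi(\phi_\omega)$ is $G(\phi_\omega)$ and the partial gradient is $g(\phi_\omega)$.

The faces of $\Pi$ are the sets $F=\prod_x\Delta_{B_x}$ with $\emptyset\ne B_x\subseteq\mathcal B$. The vertices are the deterministic policies $u:\mathcal X\to\mathcal B$. A *switch* at $u$ is a pair $(x,b)$ with $b\ne u(x)$. We call $\phi\in F$ a *KKT point* of $F$ if $\Gamma(\phi;x,b)\le0$ for all $x$ and $b\in B_x$. Every local maximum of $\Phi$ on $F$ is a KKT point.

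## 3 Algorithm

AC-SMFG maintains softmax policies $\phi_k=\phi_{\omega_k}$ and $\pi_k=\pi_{\theta_k}$, a mean field estimate, and two critics.

**Algorithm 1 (AC-SMFG).** Fix any $\omega_0,\theta_0,\mu_0$. Set $V_{l,0}=V_{f,0}=0$ and draw $s_0,\bar s_0\sim\rho$. For $k=0,1,\dots$:

1. Draw $a_k\sim\pi_k(\cdot|s_k)$, $b_k\sim\phi_k(\cdot|x_k)$ and $s_k'\sim\mathcal P^{\mu_k}(\cdot|s_k,a_k,b_k)$. With probability $\gamma$ set $s_{k+1}=s_k'$; otherwise draw $s_{k+1}\sim\rho$.
2. Draw $\bar s_{k+1}\sim P^{\pi_k,\phi_k,\mu_k}(\cdot|\bar s_k)$.
3. Compute
$$\begin{aligned}\delta_l&=r_l(x_k,b_k,\mu_k)+\gamma V_{l,k}(x_k')-V_{l,k}(x_k),\\ \delta_f&=r_f(s_k,a_k,b_k,\mu_k)+\tau E(\pi_k,s_k)+\gamma V_{f,k}(s_k')-V_{f,k}(s_k).\end{aligned}$$
4. Update
$$\begin{aligned}
\omega_{k+1}&=\omega_k+\zeta_k\delta_l\nabla_\omega\log\phi_k(b_k|x_k),\\
\theta_{k+1}&=\theta_k+\alpha_k\big(\delta_f\nabla_\theta\log\pi_k(a_k|s_k)+\tau\nabla_\theta E(\pi_k,s_k)\big),\\
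\mu_{k+1}&=\mu_k+\xi_k(e_{\bar s_k}-\mu_k),\\
V_{l,k+1}&=V_{l,k}+\beta_k\delta_le_{x_k},\qquad V_{f,k+1}=V_{f,k}+\beta_k\delta_fe_{s_k}.
\end{aligned}$$

We have made two corrections to the printed algorithm. First, we include $\tau\nabla_\theta E$. The entropy inside $\delta_f$ does not depend on the action, so without this term the mean update is not the gradient of $J_f$. Second, the temporal differences use $s_k'$ and not the restarted state, as in the version analyzed in the appendix of Zeng et al. (2025).

No projections are needed. For step sizes at most $1$, $\mu_k$ stays in the simplex and the critics are bounded by $B_V=(\max|r_l|+\max|r_f|+\tau\log|\mathcal A|)/(1-\gamma)$.

## 4 Landscape and Convergence Analysis

All four assumptions below are made by Zeng et al. (2025). Norms are Euclidean unless marked otherwise.

**Assumption 1 (Smoothness).** The kernel and rewards have Lipschitz derivatives in $\mu$, and $\mu^\star$ has a Lipschitz derivative on $\Pi$.

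**Assumption 2 (Exploration and Ergodicity).** We have $\rho(s)\ge\rho_{\min}>0$ for all $s$. The chains $P^{\pi,\phi,\mu}$ are geometrically ergodic, uniformly in $(\pi,\phi,\mu)$.

**Assumption 3 (Contraction).** For some $\delta<1$ and every $\phi$, the map $\mu\mapsto\nu^{\pi^\star(\phi,\mu),\phi,\mu}$ is $\delta$-Lipschitz.

**Assumption 4 (Gradient Alignment).** There are $\eta_1,\eta_2>0$ such that, at every softmax policy,
$$\eta_1\langle G,g\rangle\ge\|G\|^2,\qquad \eta_2\langle G,g\rangle\ge\|g\|^2.\tag{1}$$

Assumptions 1–3 are in force throughout. We call a game *aligned* if it also satisfies Assumption 4.

### 4.1 Landscape of Aligned Games

To give "almost every reward" a meaning, we consider the *shifts*
$$r_l(x,b,\mu)+v(x,b)+\langle w,\mu\rangle,\qquad (v,w)\in\mathbb R^{\mathcal X\times\mathcal B}\times\mathbb R^{\mathcal S}.$$
A shift changes neither $\mu^\star$ nor the validity of Assumptions 1–3. A game is *$\sigma$-robustly aligned* if every shift with $\|(v,w)\|_\infty\le\sigma$ is aligned, with constants that may depend on the shift. A game is *nondegenerate* if

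- (N1) $\Lambda(u;x,b)\neq0$ for every vertex $u$ and every switch $(x,b)$ at $u$;
- (N2) the only common zeros of $G$ and $g$ in $\Pi$ are the vertices.

**Theorem 1 (Landscape).** *For every game, the shifts that make it nondegenerate form an open set whose complement has Lebesgue measure zero. In a nondegenerate aligned game:*

*(a) each of $G$ and $g$ vanishes only at the vertices;*

*(b) every face has exactly one KKT point, and it is a vertex;*

*(c) the optimal policy $\phi^\star$ is unique and deterministic, and it is the only local maximum and the only stable policy;*

*(d) the game is $\sigma$-robustly aligned for some $\sigma>0$.*

Thus a reward for which the leader benefits from randomizing, or from anticipating the mean field, either violates alignment or lies in a closed null set.

The next theorem is quantitative. Let $\|\phi-\phi'\|_*=\max_x\|\phi(\cdot|x)-\phi'(\cdot|x)\|_1$. We measure the coupling by a constant $L$ such that
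$$\|Q^{\psi,\mu^\star(\phi)}-Q^{\psi,\mu^\star(\phi')}\|_\infty\le L\|\phi-\phi'\|_*\qquad\text{for all }\psi,\phi,\phi'\in\Pi .$$

**Theorem 2 (Gradient Domination).** *In a $\sigma$-robustly aligned game, every $\phi\in\Pi$ satisfies*
$$\Phi^\star-\Phi(\phi)\le\kappa\Big(\max_\psi J_l(\psi,\mu^\star(\phi))-\Phi(\phi)\Big),\qquad \kappa=1+\frac{4L}{\rho_{\min}\sigma}+\frac{32L^2}{\rho_{\min}\sigma^2}.\tag{2}$$
*Consequently, if $u$ is a deterministic maximizer of $J_l(\cdot,\mu^\star(\phi_\omega))$, then*
$$\|\nabla_\omega\Phi(\phi_\omega)\|\ge\frac{(1-\gamma)\rho_{\min}}{\kappa\eta_2}\,\min_x\phi_\omega(u(x)|x)\,\big(\Phi^\star-\Phi(\phi_\omega)\big).\tag{3}$$

The bracket in (2) is the suboptimality in a single frozen MDP, so a leader can certify global near-optimality without differentiating $\mu^\star$.

By Theorem 1(a), $\Phi$ is strictly monotone on each edge of $\Pi$ in a nondegenerate aligned game. Directing each edge toward its better endpoint gives the *improvement graph*. By Theorem 1(b), this is an *acyclic unique sink orientation*: it has no directed cycle, and every face has exactly one sink. There is no further restriction.

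**Theorem 3 (Realization).** *Fix $\mathcal X$, $\mathcal B$ and $\gamma$. For every real function $f$ on the vertices there is an aligned game with*
$$(1-\gamma)\Phi(\phi)=\bar f(\phi):=\sum_uf(u)\prod_x\phi(u(x)|x).$$
*For every acyclic unique sink orientation of $\Pi$, one can choose $f$ so that this game is nondegenerate and has that orientation as its improvement graph.*

**Remark 1.** Nondegenerate aligned games are strictly richer than MDPs. Take $m=2$, fix $\gamma$, and consider methods that query only the signs of the advantages at deterministic policies. In MDPs, policy iteration needs polynomially many such queries (Ye, 2011). By Theorems 1 and 3, the problem for nondegenerate aligned games is exactly that of finding the sink of an acyclic unique sink orientation of the $n$-cube. Its randomized query complexity is at least $n^{\Omega(\log n)}$ (Baligács et al., 2026, Theorem 2) and at most $e^{2\sqrt n}$ (Gärtner, 2002).

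### 4.2 Algorithm Complexity

**Theorem 4 (Global Convergence).** *For every nondegenerate aligned game there is $\varepsilon_0\in(0,1)$ with the following property. Let $p\in(0,1)$ and run Algorithm 1 with*
$$(\beta_k,\alpha_k,\xi_k,\zeta_k)=(c_1,c_2,c_3,c_4)\,(k+1)^{-p},\qquad 0<c_1\le1,\quad 0<c_{i+1}\le\varepsilon_0c_i .$$
*Put $T_k=\sum_{j<k}\zeta_j$. Then for every $q\ge1$,*
$$\mathbb E\sup_k\big(T_k\|\phi_k-\phi^\star\|\big)^q<\infty,\tag{4}$$
*and, almost surely and in $L^q$,*
$$T_k\big(\Phi^\star-\Phi(\phi_k)\big)\longrightarrow\frac1{m(1-\gamma)}\sum_{x}\sum_{b\ne\phi^\star(x)}\frac{\Gamma(\phi^\star;x,b)}{\Lambda(\phi^\star;x,b)} .\tag{5}$$
*Each ratio in (5) lies in $[1/\eta_2,\eta_1]$.*

Since $\Phi$ and $G$ are Lipschitz and $G(\phi^\star)=0$, (4) gives, for all $k\ge1$,
$$\mathbb E[\Phi^\star-\Phi(\phi_k)]\le Ck^{-(1-p)},\qquad \mathbb E\|\nabla_\omega\Phi(\phi_{\omega_k})\|^2\le Ck^{-2(1-p)}.$$
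At $p=1/2$ the second bound is $O(1/k)$, against $\widetilde O(k^{-1/2})$ for the best iterate in Zeng et al. (2025). By (5), the exponent in the first bound is exact.

**Remark 2.** The limit (5) is controlled by $n,m,\gamma,\eta_1,\eta_2$ alone. The constant $C$ depends on the game, the initialization and the step sizes, and we do not claim that it is polynomial. Softmax policy gradient can take exponential time even in MDPs (Li et al., 2021).

## 5 Examples

**Market entrance.** Consider a noisy variant of the first environment of Zeng et al. (2025). The leader has one state, and $\mathcal S_f=\mathcal A=\mathcal B=\{0,1\}$. A follower moves to state $a$ with probability $1/2$ and to a uniform state otherwise. The rewards are $r_f=\mathbf 1(a=b)-\mu(a)$ and $r_l=\mu(1)+\upsilon b$, where $\upsilon b$ is a shaping term. With $t=\phi(1)$, the equilibrium mass $y(t)$ of state $1$ solves
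$$y=\tfrac14+\tfrac12\big(1+e^{-2(t-y)/\tau}\big)^{-1}.$$
For $\tau>1/4$, Assumptions 1–3 hold and $y'>0$. If $\upsilon>0$, then $G=(1+y'(t)/\upsilon)g$. The game is nondegenerate and $\sigma$-robustly aligned for every $\sigma<\min(\upsilon,1)/2$. If $\upsilon=0$, then $g\equiv0$ and alignment fails. Here alignment is supplied by the shaping term.

**Degenerate aligned games.** In Theorem 3, take $n=m=2$, $f(1,1)=1$, $f(2,2)=1/2$, and $f=0$ elsewhere. The game is aligned, yet $(2,2)$ is stable and is a suboptimal strict local maximum. Taking $f$ to be the cut function of a graph embeds MAX-CUT in an aligned game. Nondegeneracy therefore cannot be dropped from Theorem 1, nor robustness from Theorem 2.

## 6 Conclusion & Discussions

For almost every reward, gradient alignment removes all spurious optima, and AC-SMFG solves the game globally. The same result limits the scope of the condition, because it generically excludes games in which randomization or anticipation helps the leader. Our analysis is tabular and keeps the contraction assumption on the followers. It does not give a rate for degenerate aligned games.

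# Appendix

## A Notations and Frequently Used Facts

The letters $c,C$ denote positive deterministic constants that may change from line to line. We write $F^\circ$ for the relative interior of a face $F$ and $TF$ for its tangent space.

**Gradients.** The fields $G$ and $g$ are Lipschitz, have zero row sums, and vanish at the vertices. Let $\phi\in F^\circ$ and $\mu=\mu^\star(\phi)$. Then $G(\phi)=0$ exactly when $D\Phi(\phi)$ vanishes on $TF$. Also, $g(\phi)=0$ exactly when some $V$ satisfies
$$V(x)=r_l(x,b,\mu)+\gamma\sum_{x'}\mathcal P_l^\mu(x'|x,b)V(x')\qquad\text{for all }x\text{ and }b\in B_x.\tag{6}$$
Such a $V$ is the value function of every policy in $F$ in the frozen MDP.

The shift $w$ leaves all advantages, and hence $g$, unchanged. It adds $\langle w,\mu^\star(\phi)\rangle/(1-\gamma)$ to $\Phi(\phi)$.

We use $d^{\phi,\mu}\ge(1-\gamma)\rho_{\min}$ and the performance difference identity
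$$J_l(\psi,\mu)-J_l(\phi,\mu)=\frac1{1-\gamma}\sum_{x,b}d^{\psi,\mu}(x)\psi(b|x)A^{\phi,\mu}(x,b).\tag{7}$$
In particular, $\phi$ is stable exactly when $\Lambda(\phi;\cdot,\cdot)\le0$.

**Alignment.** By continuity, (1) extends to all of $\Pi$. It gives $\|G\|\le\eta_1\|g\|$ and $\|g\|\le\eta_2\|G\|$. Consider the edge leaving a vertex $u$ through a switch $(x,b)$. At the point with $\phi(b|x)=t$, we have $G=t\,\Gamma(\phi;x,b)(e_{x,b}-e_{x,u(x)})$, and likewise for $g$. Dividing (1) by $2t^2$ and letting $t\to0$ shows that, under (N1),
$$1/\eta_2\le\Gamma(u;x,b)/\Lambda(u;x,b)\le\eta_1 .\tag{8}$$

**Iterates.** Let $\lambda_k=(k+1)^{-p}$. Let $\mathcal F_k$ be the history up to and including $s_k,\bar s_k$. A random variable is *tempered* if all its moments are finite. Maxima, products and positive powers of finitely many tempered variables are tempered. We take all random times below to be at least $2$. They need not be stopping times, as they are used only pathwise.

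The updates preserve the row sums of $\omega$ and $\theta$, which we normalize to zero. Let $y_k$ be a row $\omega_k(x,\cdot)$ or $\theta_k(s,\cdot)$, and let $\psi_k$ be its softmax. Put $h_k=\zeta_k\mathbf 1(x_k=x)$ or $h_k=\alpha_k\mathbf 1(s_k=s)$, respectively. Then $y_{k+1}=y_k+h_kU_k$, and whenever $h_k>0$,
$$|U_k(i)|\le C,\qquad \mathbb E[U_k(i)^-|\mathcal F_k]\le C\psi_k(i),\qquad \operatorname{Var}(U_k(i)|\mathcal F_k)\le C\psi_k(i).\tag{9}$$
Indeed, the temporal differences are bounded, and coordinate $i$ of the score has mean absolute value at most $2\psi_k(i)$. The entropy gradient $-\psi_k(i)(\log\psi_k(i)+E)$ is bounded, $\mathcal F_k$-measurable, and at least $-C\psi_k(i)$. For $j\le k$ define
$$t(j,k)=\sum_{l=j}^{k-1}h_l,\quad S_i(j,k)=\sum_{l=j}^{k-1}h_l\psi_l(i),\quad M_i(j,k)=\sum_{l=j}^{k-1}h_l\big(U_l(i)-\mathbb E[U_l(i)|\mathcal F_l]\big).$$

**Lemma 1.** *For each $\epsilon\in(0,1]$ there is a tempered $N$ such that, for all rows, all $i$ and all $k\ge j\ge N$:*

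*(a) $\|y_k\|_\infty\le C\log k$;*

*(b) $|M_i(j,k)|\le\epsilon S_i(j,k)+1$;*

*(c) $t(j,k)\ge c(k^{1-p}-j^{1-p})-1$.*

Write $z=(V,\theta,\mu,\phi)$, with $V=(V_l,V_f)$. Let $K$ be the compact convex set on which $\|V\|_\infty\le B_V$ and $\theta$ has zero row sums and entries at least $-R$. The constant $R$ is chosen in Proposition 1. Divide time into consecutive deterministic intervals, called *epochs*, on each of which $\sum\lambda_k\in[1,2]$. An epoch starting at $j\geq1$ ends by time $Cj$.

**Lemma 2.** *Let $X_k$ be uniformly bounded and $\mathcal F_{k+1}$-measurable. Suppose $\mathbb E[X_k|\mathcal F_k]=f_1(z_k,s_k)+f_2(z_k,\bar s_k)$ when $z_k\in K$, with $f_1,f_2$ continuous. Let $\bar X(z)$ be the mean of $f_1(z,s)+f_2(z,\bar s)$ when $s$ has the discounted occupancy distribution of $P^{\pi_\theta,\phi,\mu}$ and $\bar s$ has its stationary distribution. For each $\epsilon>0$ there is a tempered $N$ such that*
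$$\Big|\sum_{l=j}^{k-1}\lambda_l\big(X_l-\bar X(z_l)\big)\Big|\le\epsilon$$
*for every epoch $[j,k)$ with $j\ge N$ and $z_j,\dots,z_k\in K$.*

## B Proof of Main Results

### B.1 Proof of Theorem 1

**Full measure.** For a switch $(x,b)$ at $u$, the shifted advantage $A^{u,\mu}(x,b)$ equals $v(x,b)$ plus a term that depends on the shift only through the entries $v(x',u(x'))$. Hence (N1) fails on a null set.

Fix a face $F$ of positive dimension and a vertex $u\in F$. Let $I$ be the set of switches at $u$ within $F$, so that $|I|=\dim F$. Fix the entries of $v$ outside $I$ and write
$$(A^{u,\mu}(x,b))_{(x,b)\in I}=v_I+\Xi(\mu).$$
By (6), the zeros of $g$ in $F^\circ$ are the solutions of
$$\Xi(\mu^\star(\phi))=-v_I .$$
The left side is a $C^1$ map between spaces of equal dimension. By Sard's theorem, $-v_I$ is a regular value for almost every $v_I$. For such $v_I$ the solutions are isolated, hence countable. By the chain rule, $D\mu^\star(\phi)$ is nonzero on $TF$ at each of them.

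These solutions do not depend on $w$. At each one, $G(\phi)=0$ prescribes the linear form $\langle w,D\mu^\star(\phi)\,\cdot\rangle$ on $TF$, and so confines $w$ to a proper affine subspace. The shifts with a common zero in $F^\circ$ form a Borel set, being the projection of a countable union of compact sets. By Fubini's theorem this set is null. There are finitely many faces, so (N2) holds almost everywhere.

**Openness, (a) and (d).** Let $\operatorname{dist}(\phi)$ be the distance from $\phi$ to the nearest vertex. Near a vertex, (N1) gives $\|g\|\ge c\operatorname{dist}$. With (N2) and compactness,
$$\|g\|+\|G\|\ge c\operatorname{dist}\qquad\text{on }\Pi.$$
A shift changes $g$ and $G$ by fields that vanish at the vertices and are $C\|(v,w)\|$-Lipschitz. These changes are thus at most $C\|(v,w)\|\operatorname{dist}$. So (N2) survives small shifts, and (N1) does too by continuity.

If the game is also aligned, then $\|g\|$ and $\|G\|$ are comparable. Therefore
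$$\langle G,g\rangle\ge c\operatorname{dist}^2,\qquad \|G\|,\|g\|\le C\operatorname{dist}.$$
This proves (a). These inequalities survive small shifts and imply (1), which proves (d).

**Part (b).** Call a vertex $u\in F$ a *sink* if $\Gamma(u;x,b)<0$ for every switch within $F$. A KKT point satisfies $G=0$, because the rows of $G$ are nonpositive and sum to zero. By (a) and (8), the KKT points of $F$ are exactly its sinks.

Consider the flow $\dot\phi=G(\phi)$, that is,
$$\dot\phi(b|x)=\phi(b|x)\,\Gamma(\phi;x,b).$$
It preserves $F$ and $F^\circ$, and $\frac{d}{dt}\Phi=\sum_{x,b}\phi(b|x)\Gamma(\phi;x,b)^2$. This derivative vanishes only at the vertices. By LaSalle's principle, every trajectory converges to a vertex.

If a trajectory in $F^\circ$ converges to $u$, then $u$ is a sink. Otherwise, by (8), some switch within $F$ has $\Gamma(u;x,b)>0$. The positive coordinate $\phi(b|x)$ would then eventually increase, and could not tend to zero.

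Near a sink, all switch coordinates decay exponentially. So the basin of each sink is open in $F$ and meets $F^\circ$. These basins partition the connected set $F^\circ$, and there is therefore exactly one sink.

**Part (c).** Apply (b) with $F=\Pi$. A maximizer exists and every local maximum is a KKT point, so the sink is the only one. A stable policy has $\Lambda\le0$, hence $g=0$, so it is a vertex. By (8), a vertex is stable exactly when it is a sink. ∎

### B.2 Proof of Theorem 2

Let $\bar\Phi(\phi)=\max_\psi J_l(\psi,\mu^\star(\phi))$. Let $\bar A^\phi\le0$ be the optimal advantage function of the MDP frozen at $\mu^\star(\phi)$. With respect to $\|\cdot\|_*$, $\bar\Phi$ is $L$-Lipschitz and each entry of $\bar A^\phi$ is $2L$-Lipschitz.

**Step 1: every stable vertex $u$ is optimal.** Subtract $t\in(0,\sigma)$ from the reward of each switch at $u$. All these switches then have advantage at most $-t$, so $u$ is stable for all nearby shifts. By Theorem 1, nondegenerate shifts are dense among these, and $u$ is optimal for each of them. Letting such shifts tend to zero gives $\Phi(u)=\Phi^\star$.

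**Step 2: if $|\bar A^{\phi'}|<\sigma$ on the support of $\phi'$, then $\bar\Phi(\phi')=\Phi^\star$.** Let $F\ni\phi'$ be the face with $B_x=\{b:|\bar A^{\phi'}(x,b)|<\sigma\}$. We claim that $\mu^\star$ is constant on $F$.

The set $\{\psi\in F:\mu^\star(\psi)=\mu^\star(\phi')\}$ is closed and nonempty. Each of its points has a convex neighborhood $\mathcal U$ in $F$ on which $|\bar A^\psi(x,b)|<\sigma$ for all $x$ and $b\in B_x$. Fix $\psi\in\mathcal U\cap F^\circ$. Put $v(x,b)=-\bar A^\psi(x,b)$ for $b\in B_x$, and $v=0$ elsewhere.

After this shift, the original optimal value function at $\mu^\star(\psi)$ satisfies (6). So $g(\psi)=0$ for the shift $(v,w)$, whatever $w$ is. Robust alignment gives $G(\psi)=0$ for all $\|w\|_\infty\le\sigma$, which forces $D\mu^\star(\psi)=0$ on $TF$. Thus $\mu^\star$ is constant on $\mathcal U$. The set above is therefore also open in $F$, and the claim follows.

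The face $F$ contains a deterministic optimal policy $u$ of the MDP frozen at $\mu^\star(\phi')$. Since $\mu^\star(u)=\mu^\star(\phi')$, this policy is stable. Step 1 gives $\bar\Phi(\phi')=\Phi(u)=\Phi^\star$.

**Step 3: rounding.** Fix $\phi$ and let $\Delta=\bar\Phi(\phi)-\Phi(\phi)$. By (7),
$$\Delta\ge\rho_{\min}\max_x\sum_b\phi(b|x)|\bar A^\phi(x,b)|.$$
In each state, move the mass of the actions with $|\bar A^\phi|>\sigma/2$ to an action with $\bar A^\phi=0$. The resulting policy $\phi'$ satisfies
$$\|\phi'-\phi\|_*\le\epsilon:=\frac{4\Delta}{\rho_{\min}\sigma}.$$
If $4L\epsilon<\sigma$, Step 2 applies to $\phi'$, and $\Phi^\star-\bar\Phi(\phi)\le L\epsilon$. Otherwise we use $\Phi^\star\le\max\bar\Phi$ to get $\Phi^\star-\bar\Phi(\phi)\le2L\le8L^2\epsilon/\sigma$. Adding $\Delta$ gives (2) in both cases.

Finally, (7) and the definition of $g$ give, for $\phi=\phi_\omega$,
$$\Delta\le\frac{\max_xA^\phi(x,u(x))}{1-\gamma}\le\frac{\|g(\phi)\|}{(1-\gamma)\rho_{\min}\min_x\phi(u(x)|x)}.$$
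With $\|g\|\le\eta_2\|G\|$, this proves (3). ∎

### B.3 Proof of Theorem 3

**The game.** Let $\mathcal S_f=\mathcal X\times\mathcal B$, let $\rho$ be uniform, and let $r_f$ be any smooth reward. The leader's next state is uniform. Independently, the follower's next state is the leader's current pair $(x,b)$ with probability $1/2$, and uniform otherwise. The kernel is positive and independent of $a$ and $\mu$, so Assumptions 2 and 3 hold.

The map $\mu^\star$ is affine, and its $\mathcal S_f$-marginal at $(x,b)$ is $\frac{\phi(b|x)}{2n}+\frac1{2nm}$. So there is an affine map $\ell$ with $\ell(\mu^\star(\phi))=\phi$. Let $r_l(x,b,\mu)$ be the polynomial $\bar f$ evaluated at $\ell(\mu)$ with row $x$ replaced by $e_b$. Assumption 1 holds, and
$$J_l(\phi,\mu)=\frac1{(1-\gamma)n}\sum_{x,b}\phi(b|x)r_l(x,b,\mu).$$
Since $\bar f$ is linear in each row, $(1-\gamma)\Phi=\bar f$ and $\Gamma=n\Lambda$. Hence the game is aligned.

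**The choice of $f$.** List the vertices as $u_1,u_2,\dots$ so that every edge of the given orientation points to the later vertex. We choose $f(u_1)<f(u_2)<\cdots$ so that $\bar f$ has no critical point in the relative interior of any face of positive dimension. This gives (N1), (N2) and the required improvement graph.

Put $f(u_1)=0$. Suppose $f(u_1),\dots,f(u_{j-1})$ have been chosen, with the property holding on all faces whose vertices precede $u_j$. Set $f(u_j)=f(u_{j-1})+1+H$ with $H\geq0$. Let $F$ be a face of positive dimension whose last vertex is $u_j$. On $F$,
$$\bar f=f_0+H\chi,\qquad \chi(\phi)=\prod_x\phi(u_j(x)|x),$$
where $f_0$ does not depend on $H$. As there are finitely many faces, it suffices to exclude critical points in $F^\circ$ for all large $H$.

Suppose instead that there are critical points $\phi_H\in F^\circ$ converging to $\phi_\infty$ along a sequence $H\to\infty$. For all $x$ and $b\in B_x$,
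$$\partial_{x,b}f_0(\phi_H)=H\chi(\phi_H)\Big(1-\frac{\mathbf 1(b=u_j(x))}{\phi_H(u_j(x)|x)}\Big).\tag{10}$$
For a switch at $u_j$ within $F$, the right side is positive, whereas $\partial_{x,b}f_0(u_j)<0$. Hence $\phi_\infty\ne u_j$.

Choose $x$ with $\phi_\infty(u_j(x)|x)<1$ and take $b=u_j(x)$ in (10). The left side is bounded, so $H\chi(\phi_H)$ is bounded and $\chi(\phi_\infty)=0$. Repeating the argument with an $x$ for which $\phi_\infty(u_j(x)|x)=0$ gives $H\chi(\phi_H)\to0$.

Now (10) yields $\partial_{x,b}f_0(\phi_\infty)\le0$ for all $x$ and $b\in B_x$. So $\phi_\infty$ is a critical point of $f_0$ on the smallest face containing it. That face omits $u_j$, so by induction it is a vertex. The same inequalities make this vertex a sink of $F$. But $u_j$ is also a sink of $F$, a contradiction. ∎

### B.4 Proof of Theorem 4

For a vertex $u$, let $z^u$ be the point with $\phi=u$, $\mu=\mu^\star(u)$, $\pi_\theta=\pi^\star(u,\mu)$ and exact critics. Let $\mathcal Z$ be the finite set of these points, and put $z^\star=z^{\phi^\star}$.

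The softmax map has bounded second derivatives, so
$$z_{k+1}=z_k+\lambda_kY_k+O(\lambda_k^2).$$
Here $Y_k$ is bounded, and its $\phi$-component is the softmax Jacobian applied to $(\omega_{k+1}-\omega_k)/\lambda_k$. This Jacobian is a polynomial in $\phi$. Let $\bar Y(z)$ be the average of $Y_k$ in the sense of Lemma 2. The following propositions are proved in Appendix C.

**Proposition 1 (Follower Stability).** *There are a constant $R$, depending only on the game, and a tempered $N$ such that $\mathcal Z\subset K$ and $z_k\in K$ for all $k\ge N$.*

**Proposition 2 (Lyapunov Function).** *If $\varepsilon_0$ is small enough, there is a $C^1$ function $W$ on $K$, minimized at $z^\star$, such that $DW(z)\bar Y(z)\le0$, with strict inequality outside $\mathcal Z$.*

**Proposition 3 (Localization).** *For every small $r_0>0$ there are $r\in(0,r_0]$, an integer $J$ and a tempered $N$ such that, after time $N$:*

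*(a) at most $J$ epochs contain an iterate at distance at least $r$ from $\mathcal Z$;*

*(b) once an epoch starts within $r$ of $z^\star$, all later iterates stay within $r_0$ of $z^\star$.*

**Proposition 4 (Leader Drift and Escape).** *For every small $r_0>0$ there is a tempered $N$ with the following property. Suppose $j\ge N$ and $z_j,\dots,z_k$ lie within $r_0$ of $z^u$. Then for each switch $(x,b)$ at $u$, the row $y=\omega(x,\cdot)$ satisfies*
$$cS_b(j,k)-1\le\operatorname{sign}(A^u(x,b))\,\big(y_k(b)-y_j(b)\big)\le CS_b(j,k)+1.\tag{11}$$
*If $u\neq\phi^\star$, then also $k\le j^C$.*

**Step 1: reaching the optimum.** Fix a small $r_0$, and let $N$ be the largest of the times above. Enlarge it so that no later step can jump between the $r_0$-balls around two points of $\mathcal Z$.

After $N$ there are at most $J$ exceptional epochs, in the sense of Proposition 3(a). The others form at most $J+1$ runs, each within distance $r$ of a single $z^u$. An exceptional epoch, or a run with $u\ne\phi^\star$, that starts at time $j$ ends by time $j^C$. Hence a run at $z^\star$ starts at some time $N_1\le N^C$.

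The time $N_1$ is tempered, and Proposition 3(b) gives $\|z_k-z^\star\|\le r_0$ for all $k\ge N_1$. Since $r_0$ is arbitrary, $z_k\to z^\star$ almost surely.

**Step 2: proof of (4).** Fix a row $x$ and write $b^\star=\phi^\star(x)$. Put $\bar\psi_k=1-\psi_k(b^\star)$ and $S=\sum_{b\ne b^\star}S_b$. All switches at $\phi^\star$ have negative advantage. By (11) and the zero row sum, for $b\ne b^\star$ and $N_1\le j\le k$,
$$y_k(b)-y_k(b^\star)\le y_j(b)-y_j(b^\star)-cS(j,k)+m .$$
Since $\psi_j(b^\star)\ge1/2$, this gives $\bar\psi_k\le C\bar\psi_je^{-cS(j,k)}$. Multiplying by $h_j$ and summing over $j$,
$$\bar\psi_k\,t(N_1,k)\le C\sum_{j=N_1}^{k-1}\big(S(j,k)-S(j+1,k)\big)e^{-cS(j,k)}\le C\int_0^\infty e^{-cs}ds .$$
Lemma 1(c) gives $T_k\le C(t(N_1,k)+N_1)$. Therefore $T_k\bar\psi_k\le CN_1$. This also holds for $k<N_1$, which proves (4).

**Step 3: proof of (5).** Let $b\ne b^\star$. By (9) and Step 2, the predictable quadratic variation of $M_b(0,k)$ is at most $CN_1\sum_{k\geq1}k^{-1-p}<\infty$. So $M_b(0,k)$ converges almost surely.

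The conditional drift of $y_k(b)$ is $h_k\psi_k(b)\hat A_k(b)$, where $\hat A_k$ is the advantage computed from the current critic. By Step 1, $\hat A_k(b)\to-\Delta_b$, where $\Delta_b=-A^{\phi^\star}(x,b)>0$. Define
$$I_b(k)=-\sum_{l=N_1}^{k-1}h_l\psi_l(b)\hat A_l(b),\qquad I=\sum_{b\ne b^\star}I_b,\qquad H_k=\sum_{l=N_1}^{k-1}h_le^{-I(l)}.$$
Then $y_k(b)+I_b(k)$ and $y_k(b^\star)-I(k)$ converge. So, with random constants $C_b>0$,
$$\psi_k(b)\sim C_be^{-I_b(k)-I(k)},\qquad e^{I_b(k+1)}-e^{I_b(k)}=(C_b\Delta_b+o(1))(H_{k+1}-H_k).$$
If $H_k$ were bounded, every $I_b$ would be bounded, contradicting $\psi_k(b)\to0$. Thus $H_k\to\infty$ and $e^{I_b(k)}\sim C_b\Delta_bH_k$. It follows that $e^{I(k)}\sim C_*H_k^{m-1}$, where $C_*=\prod_{b\neq b^\star}C_b\Delta_b$.

Consequently $C_*(H_{k+1}^m-H_k^m)=(m+o(1))h_k$, and
$$\psi_k(b)\sim\frac1{\Delta_bC_*H_k^m}\sim\frac1{m\Delta_b\,t(0,k)}.$$
Lemma 2 with $X_k=\mathbf 1(x_k=x)$ gives $t(0,k)\sim d^{\phi^\star}(x)T_k$. Hence
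$$T_k\,\phi_k(b|x)\to\frac{-1}{m(1-\gamma)\Lambda(\phi^\star;x,b)}.$$
Substitute this into the expansion
$$\Phi^\star-\Phi(\phi_k)=-\sum_x\sum_{b\ne\phi^\star(x)}\Gamma(\phi^\star;x,b)\phi_k(b|x)+O(\|\phi_k-\phi^\star\|^2).$$
This proves (5) almost surely. Convergence in $L^q$ follows from (4) by dominated convergence, and the bounds on the ratios are (8). ∎

## C Proof of Propositions

### C.1 Proof of Proposition 1

Consider a row $y$ of $\theta$. Its largest entry is nonnegative, so $\psi_k(a)\le e^{y_k(a)}$. When the row is updated,
$$\mathbb E[U_k(a)|\mathcal F_k]\ge\psi_k(a)\big(-C-\tau\log\psi_k(a)\big).$$
This is at least $\psi_k(a)$ when $y_k(a)\le-R_0$, for a constant $R_0$ depending only on the game.

Take $N$ from Lemma 1 with $\epsilon=1/2$, and large enough that later steps have size at most $1$. If $j\ge N$ and $y_l(a)\le-R_0$ for $j\le l<k$, then
$$y_k(a)\ge y_j(a)+\tfrac12S_a(j,k)-1.\tag{12}$$
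Apply (12) from the start of each excursion below $-R_0$. Once a coordinate exceeds $-R_0$ after time $N$, it stays at or above $-R_0-2$. Until then it is at least $y_N(a)-1\ge-C\log N$.

By the zero row sum, all probabilities in the row are therefore at least $N^{-C}$ from time $N$ on. If $y(a)$ stays at or below $-R_0$ throughout $[N,k]$, then (12) gives
$$N^{-C}t(N,k)\le S_a(N,k)\le C\log N.$$
Lemma 1(c) then gives $k\le N^C$. So after a tempered time all entries are at least $-R_0-2$. Choose $R\ge R_0+2$ large enough that $\mathcal Z\subset K$. ∎

### C.2 Proof of Proposition 2

Constants in this proof do not depend on $c_1,\dots,c_4$. Let $V^z$ be the pair of exact value functions at $(\pi_\theta,\phi,\mu)$. Put
$$e_1=\|V-V^z\|,\quad e_2=\|\pi_\theta-\pi^\star(\phi,\mu)\|,\quad e_3=\|\mu-\mu^\star(\phi)\|,\quad e_4=\|g(\phi)\|.$$
By Theorem 1(a), these vanish together exactly on $\mathcal Z$. Let $W=W_1+W_2+W_3+W_4$, where
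$$W_1=e_1^2,\quad W_2=J_f(\pi^\star(\phi,\mu),\phi,\mu)-J_f(\pi_\theta,\phi,\mu),\quad W_3=e_3^2,\quad W_4=-\Phi(\phi).$$
Then $W\ge-\Phi^\star=W(z^\star)$.

Number the components $V,\theta,\mu,\phi$ from $1$ to $4$. The function $W_i$ depends only on components $j\ge i$. We claim that
$$\|\bar Y_i\|\le Cc_i\sum_{l\le i}e_l,\qquad D_iW_i\,\bar Y_i\le c_i\Big(-ce_i^2+Ce_i\sum_{l<i}e_l\Big),\qquad \|D_jW_i\|\le Ce_i\quad(j>i).\tag{13}$$

*Critics.* Let $v$ be the error of either critic, $P$ its transition matrix and $d$ its discounted occupancy. Its mean update is $-c_1\operatorname{diag}(d)(I-\gamma P)v$. Since $\gamma d^\top P\le d^\top$, Jensen's inequality gives $\gamma\|Pv\|_d^2\le\|v\|_d^2$ in the $d$-weighted norm. Hence
$$v^\top\operatorname{diag}(d)(I-\gamma P)v\ge(1-\sqrt\gamma)(1-\gamma)\rho_{\min}\|v\|^2.$$
As $V^z$ is $C^1$ on $K$, (13) holds for $i=1$.

*Follower.* We have $\bar Y_2=c_2((1-\gamma)\nabla_\theta J_f+O(e_1))$. The entries of $(1-\gamma)\nabla_\theta J_f$ are $d(s)\pi_\theta(a|s)A_f(s,a)$, where $A_f=Q_f^z-\tau\log\pi_\theta-V_f^z$ is the soft advantage. On $K$, both $\pi_\theta$ and $\pi^\star$ are bounded away from zero. The soft advantage is Lipschitz in such policies and vanishes at $\pi^\star$, so $\|\nabla_\theta J_f\|\le Ce_2$.

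Conversely, the soft Bellman residual of $V_f^z$ is $\tau\log\sum_a\pi_\theta(a|s)e^{A_f(s,a)/\tau}$, which is at most $\|A_f\|_\infty$ in absolute value. So $V_f^z$ is within $\|A_f\|_\infty/(1-\gamma)$ of the optimal soft value $V_f^\star$. From $\tau\log\pi^\star=Q_f^\star-V_f^\star$ we get
$$e_2\le C\|A_f\|_\infty\le C\|\nabla_\theta J_f\|.$$
By Danskin's theorem, $W_2$ is $C^1$. Its derivative in $(\mu,\phi)$ is the difference between the partial derivatives of $J_f$ at $\pi^\star$ and at $\pi_\theta$, which is $O(e_2)$. This proves (13) for $i=2$.

*Mean field.* Uniform ergodicity makes the stationary distribution Lipschitz in the transition matrix. Thus
$$\bar Y_3=c_3\big(\nu^{\pi^\star(\phi,\mu),\phi,\mu}-\mu+O(e_2)\big).$$
Assumption 3 gives $\|\nu^{\pi^\star(\phi,\mu),\phi,\mu}-\mu^\star(\phi)\|\le\delta e_3$. With Assumption 1, this proves (13) for $i=3$.

*Leader.* The mean logit update is $c_4((1-\gamma)g+O(e_1+e_3))$. Therefore
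$$D_4W_4\,\bar Y_4=-c_4\langle G,(1-\gamma)g+O(e_1+e_3)\rangle .$$
Alignment gives $\langle G,g\rangle\ge e_4^2/\eta_2$ and $\|G\|\le\eta_1e_4$. This proves (13) for $i=4$.

Now sum the bounds in (13). Every error term is a constant times $c_ie_ie_l$ with $l<i$, or a constant times $c_je_ie_l$ with $j>i$ and $l\le j$. In both cases the step-size factor is at most $\sqrt{\varepsilon_0c_ic_l}$. Hence
$$DW\,\bar Y\le-(c-C\sqrt{\varepsilon_0})\sum_ic_ie_i^2,$$
and the result follows for small $\varepsilon_0$. ∎

### C.3 Proof of Proposition 3

We work after the time given by Proposition 1. Steps have size at most $C\lambda_k$. So a sufficiently late epoch containing an iterate at distance at least $r$ from $\mathcal Z$ has total weight $\sum\lambda_k\ge c\min(r,1)$ on iterates at distance at least $r/2$. By Proposition 2 and compactness, there is $\epsilon_r>0$ such that every such epoch satisfies
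$$\sum\lambda_kDW(z_k)\bar Y(z_k)\le-2\epsilon_r.$$
This sum is nonpositive on every epoch.

Given $r_0$, choose a level $\ell_0\notin W(\mathcal Z)$ with $W(z^\star)<\ell_0<W(z^\star)+\epsilon_{r_0}$. Choose $r\le r_0$ so that $W<\ell_0$ within distance $r$ of $z^\star$. Add finitely many further levels outside $W(\mathcal Z)$, so that every open interval of length $\epsilon_r$ in $W(K)$ contains a level. Let $J$ be the number of levels. By continuity there is $r'>0$ such that, whenever $W(z)$ is within $r'$ of a level, $z$ is at distance at least $r'$ from $\mathcal Z$.

We have $W(z_{k+1})-W(z_k)=\lambda_kDW(z_k)Y_k+o(\lambda_k)$, uniformly on $K$. Apply Lemma 2 to $X_k=DW(z_k)Y_k$, set to zero when $z_k\notin K$. After a tempered time, the change in $W$ over each epoch differs from the sum above by at most $\min(\epsilon_{r_0},\epsilon_r,\epsilon_{r'},r')$.

From then on, an epoch raises $W$ by at most $r'$, and it lowers $W$ if it starts within $r'$ of a level. So once $W$ is below a level at the start of an epoch, it is below that level at the start of every later epoch. Each epoch counted in (a) lowers $W$ by at least $\epsilon_r$, and thus crosses a new level. This proves (a).

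In the situation of (b), $W<\ell_0$ at the start of every later epoch, so $W$ can no longer fall by $\epsilon_{r_0}$. All later iterates are therefore within $r_0$ of $\mathcal Z$. For small $r_0$ these balls are separated, and late steps are too short to pass between them. ∎

### C.4 Proof of Proposition 4

When row $x$ is updated, $\mathbb E[U_l(b)|\mathcal F_l]=\psi_l(b)\hat A_l(b)$, where
$$\hat A_l(b)=\hat Q_l(b)-\sum_{b'}\psi_l(b')\hat Q_l(b')$$
and $\hat Q_l(b)$ is the current reward plus the discounted expected value of the current leader critic. The quantity $\hat A_l(b)$ is a continuous function of $z_l$ and equals $A^u(x,b)$ at $z^u$.

By (N1), we can take $r_0$ so small that, within $r_0$ of $z^u$, we have $\psi_l(u(x))\ge1/2$ and $\hat A_l(b)/A^u(x,b)\in[1/2,2]$ for every switch. Apply Lemma 1(b) with $\epsilon$ at most a quarter of the smallest $|A^u(x,b)|$ over all vertices and switches. This gives (11).

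Now let $u\ne\phi^\star$. By Theorem 1(c), some switch $(x,b^+)$ has $A^u(x,b^+)>0$. Work in row $x$ and write $S_+=S_{b^+}$. For a switch $b$ with negative advantage, (11) and Lemma 1(a) give
$$\psi_l(b)\le j^Ce^{-cS_b(j,l)}\psi_l(b^+)\qquad(j\le l\le k).$$
So the increment of $e^{cS_b(j,l)}$ at step $l$ is at most $j^Ch_l\psi_l(b^+)$. Summing,
$$S_b(j,l)\le C\log\big(1+j^CS_+(j,l)\big).$$
The entry $y_l(u(x))$ is the largest in a row that sums to zero. Using (11) for all switches in the row,
$$0\le y_l(u(x))\le C\log j-cS_+(j,l)+C\log\big(1+j^CS_+(j,l)\big).$$
It follows that $S_+(j,l)\le C\log j$ and $y_l(u(x))\le C\log j$ for $j\le l\le k$.

By (11), also $y_l(b^+)\ge-C\log j$. Hence $\psi_l(b^+)\ge j^{-C}$, and $t(j,k)\le j^CS_+(j,k)\le j^C$. Lemma 1(c) now gives $k\le j^C$. ∎

## D Proof of Lemmas

In each case we show that the probability of a failure indexed by time $j$ decays faster than every power of $j$. By a union bound, the last failure time is then tempered.

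### D.1 Proof of Lemma 1

(a) Let $q\ge1$ be an integer. By (9) and $\psi_k(i)\le e^{y_k(i)}$,
$$\mathbb E[e^{-qy_{k+1}(i)}|\mathcal F_k]\le e^{-qy_k(i)}\big(1+C_q\psi_k(i)\big)\le e^{-qy_k(i)}+C_qe^{-(q-1)y_k(i)}.$$
Induction on $q$ gives $\mathbb Ee^{-qy_k(i)}\le C_q(k+1)^q$. By Markov's inequality, $\mathbb P(y_k(i)<-2\log k)\le C_qk^{-q}$. The zero row sum turns this lower bound on all entries into a two-sided bound.

(b) Fix $j$ and let $0<\vartheta\le1/\lambda_j$. By (9), the increment of $\pm\vartheta M_i$ at a step $l\ge j$ has conditional exponential moment at most $\exp(C\vartheta^2\lambda_jh_l\psi_l(i))$. Take $\vartheta=c\epsilon/\lambda_j$ with $c$ small. Then
$$\exp\big(\vartheta(\pm M_i(j,k)-\epsilon S_i(j,k))\big),\qquad k\ge j,$$
is a supermartingale. By Ville's inequality, (b) fails for some $k\ge j$ with probability at most $2e^{-c\epsilon/\lambda_j}$.

(c) Because of the restarts, each row is updated at step $l\geq1$ with probability at least $(1-\gamma)\rho_{\min}$, given $\mathcal F_{l-1}$. With $\vartheta=1/\lambda_j$ and $l\ge j$, this gives $\mathbb E[e^{-\vartheta h_l}|\mathcal F_{l-1}]\le e^{-c\vartheta\lambda_l}$. By Ville's inequality, $t(j,k)\ge c\sum_{l=j}^{k-1}\lambda_l-1$ for all $k\ge j$, except with probability $e^{-1/\lambda_j}$. Comparing the sum with an integral gives (c). ∎

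### D.2 Proof of Lemma 2

With $P=P^{\pi_\theta,\phi,\mu}$, the two sample paths have transition matrices $\gamma P+(1-\gamma)\mathbf 1\rho^\top$ and $P$. Both are continuous in $z$ and uniformly geometrically ergodic. Their stationary distributions are the two distributions in the statement.

We treat the first path, since the second is identical. Write $P_z$ for its matrix and $\bar f_1(z)$ for the stationary mean of $f_1(z,\cdot)$. The series $\hat f=\sum_{i\ge0}(P_z^if_1-\bar f_1)$ converges uniformly on $K$ and satisfies $\hat f-P_z\hat f=f_1-\bar f_1$. Hence
$$\begin{aligned}
f_1(z_l,s_l)-\bar f_1(z_l)={}&\big[\hat f(z_l,s_{l+1})-(P_{z_l}\hat f)(z_l,s_l)\big]+\big[\hat f(z_l,s_l)-\hat f(z_{l+1},s_{l+1})\big]\\
&+\big[\hat f(z_{l+1},s_{l+1})-\hat f(z_l,s_{l+1})\big].
\end{aligned}$$
Multiply by $\lambda_l$ and sum over an epoch starting at $j$. The second bracket contributes $O(\lambda_j)$, by summation by parts. The third is bounded by a deterministic $o(1)$, by uniform continuity.

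The first bracket and $X_l-\mathbb E[X_l|\mathcal F_l]$, each set to zero when $z_l\notin K$, are bounded martingale differences. Over the epoch, $\sum\lambda_l^2\le2\lambda_j$. By Azuma's inequality, each of their weighted sums exceeds $\epsilon/4$ in absolute value with probability at most $2e^{-c\epsilon^2/\lambda_j}$. ∎
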